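\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{hyp}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sav}{sav}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{How Much Can a Shallow Kd-tree Save?\\ Transport Plans for High-Dimensional Data under the $\ell_1$ Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree-based methods approximate the Wasserstein distance by quickly building a transport plan and evaluating its cost.
Their guarantees are multiplicative, and they say nothing when all distances are comparable, as is common in high dimension.
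We instead measure a plan by its \emph{saving} over the independent coupling.
Consider any two finitely supported distributions on $[0,1]^D$ with cost $\|x-y\|_1/D$, and let $\rho$ be the saving of the optimal plan.
We prove that optimal transport between the leaves of one random kd-tree of depth $h\le D$ saves $\Omega(\beta/\log^2(1/\beta))$ in expectation, where $\beta=\rho^5h/D$.
We also prove that the Sinkhorn plan with inverse temperature $\lambda\le D$ saves $\Omega(\rho^4\lambda/D)$.
The rates $h/D$ and $\lambda/D$ cannot be improved.
For support size $s$, dimension $D\ge\log s$, and fixed $\rho$ and $\delta$, a forest of kd-trees therefore saves $\Omega((\log s)/D)$ in time $s^{1+\delta}D^{O(1)}$.
Assuming a lopsided Hitting Set hypothesis in logarithmic dimension, no algorithm that produces a plan in time $s^{2-\delta}D^{O(1)}$ has a better worst-case rate, provided that $\rho$ is small enough in terms of $\delta$ and $C_\delta\log s\le D\le s^{o(1)}$.
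In contrast, for uniform distributions of equal size, the number $\rho$ can be estimated within a constant factor and a small additive error in nearly linear time.
\end{abstract}

\section{Introduction}
Optimal Transport (OT) compares two probability distributions through the cheapest way of moving one onto the other.
The resulting Wasserstein distance is widely used to retrieve documents that are represented as clouds of word vectors~\cite{kusner}.
Retrieval requires many distance evaluations, so even quadratic time in the support size $s$ is often too slow.

Flowtree~\cite{backurs} avoids this cost by computing a plan on a random quadtree and pricing it in the ground metric.
Teshigawara et al.~\cite{kd} observed that a quadtree usually stops after one split when the dimension $D$ is large.
They replaced it with a kd-tree and found experimentally that accuracy grows with the depth of the tree.
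Existing theory does not account for this benefit.
Their bound for kd-trees is weaker than the known bound for quadtrees.
Moreover, if all relevant distances are within a factor of four of one another, then every plan is a $4$-approximation, and logarithmic approximation ratios cannot distinguish between methods.

It is not even clear that depth should help.
A kd-tree of depth $h\ll D$ inspects only a small fraction of the coordinates, and its cells have almost the diameter of the whole space.
Can such a tree extract a useful plan from \emph{every} pair of distributions that has one?
Could a different fast algorithm extract much more?

We study both questions through the \emph{saving} of a plan, which is the amount by which it is cheaper than the independent coupling.
Throughout, the data lie in $[0,1]^D$, the cost is $\|x-y\|_1/D$, and $\rho$ is the optimal saving.
Section~2 gives the definitions and reviews earlier results.
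Section~3 describes the tree and forest algorithms and proves their guarantees.
Section~4 proves the limits on fast plans and shows how an estimator can avoid them.

Our contributions are the following.
\begin{itemize}
\item \textbf{Each level of depth saves nearly $1/D$.}
For fixed $\rho>0$ and $h\le D$, optimal transport between the leaves of a data-independent random kd-tree has expected saving $\Omega\bigl(h/(D\log^2(2D/h))\bigr)$ on every input (Theorem~\ref{thm:tree}).
A depth of order $\log s$ is affordable in linear time.
No choice of $2^h$ cells guarantees more than $O(h/D)$ (Proposition~\ref{prop:cube}).
\item \textbf{A sharp rate for entropic OT.}
For fixed $\rho>0$, the Sinkhorn plan with inverse temperature $\lambda\le D$ always saves $\Omega(\lambda/D)$, and this rate is tight (Theorem~\ref{thm:ent}).
A kd-forest computes such a plan.
For $D\ge\log s$ it saves $\Omega((\log s)/D)$ in time $s^{1+\delta}D^{O(1)}$, for any fixed $\delta\in(0,1)$ (Corollary~\ref{cor:forest}).
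\item \textbf{A matching conditional barrier.}
Under Hypothesis~\ref{hyp}, raising the time to $s^{2-\delta}D^{O(1)}$ improves this guarantee by at most a constant factor, whatever the algorithm (Theorem~\ref{thm:hard}).
Here $\rho$ is a small constant depending on $\delta$, and $C_\delta\log s\le D\le s^{o(1)}$.
\item \textbf{The barrier is specific to plans.}
For uniform distributions on $s$ points, a number between $\rho/24-\varepsilon$ and $\rho$ can be computed in time $\widetilde O(sD/\varepsilon^3)$ (Theorem~\ref{thm:est}).
\end{itemize}

\section{Related Work}
We first fix notation and then recall what is known about fast plans.
Logarithms are natural unless a base is shown.

\subsection{Definition of OT and of the Saving}
Let $\mu,\nu$ be probability distributions on $[0,1]^D$, each with at most $s$ atoms and with arbitrary weights.
Put $d(x,y)=\|x-y\|_1/D\in[0,1]$.
A \emph{plan} is a distribution $P$ on pairs with marginals $\mu$ and $\nu$.
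Its cost is $d(P)=\E_P\,d(X,Y)$, and $W_1(\mu,\nu)=\min_P d(P)$.

\begin{dfn}[Saving]
The saving of a plan $P$ and the optimal saving are
\[
\sav(P)=d(\mu\otimes\nu)-d(P),\qquad
\rho=\rho(\mu,\nu)=d(\mu\otimes\nu)-W_1(\mu,\nu).
\]
\end{dfn}

The number $d(\mu\otimes\nu)$ can be computed by sorting each coordinate.
All the difficulty of computing $W_1$ therefore lies in $\rho$.

\subsection{Approximation via Trees}
For weights that are multiples of $1/s'$ with $s'\le s$, Backurs et al.~\cite{backurs} proved that Flowtree returns an $O(\log^2s)$-approximate nearest neighbor.
Chen et al.~\cite{cjlw} improved the analysis of the quadtree matching to $\widetilde O(\log s)$.
For kd-Flowtree, Teshigawara et al.~\cite{kd} state the bound $O(D^{1-1/\log s}\log^2s)$, under an assumption on how quickly the cells shrink.
None of these bounds implies a positive saving when $W_1$ is a constant fraction of $d(\mu\otimes\nu)$.

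\subsection{Entropic, Low-Rank, and Subquadratic Methods}
The Sinkhorn plan~\cite{cuturi} minimizes $d(P)+\lambda^{-1}\KL(P\,\|\,\mu\otimes\nu)$.
The standard bounds on its excess cost are of order $(\log s)/\lambda$~\cite{awr}, or of order $D/\lambda$ up to a logarithm~\cite{genevay,en}.
They give no information when $\lambda$ is below both $\log s$ and $D$.
Plans that factor through a small number of clusters were studied by Forrow et al.~\cite{forrow}.
Bounding their error by cluster diameters requires exponentially many clusters in $D$.

A $(1+\varepsilon)$-approximation of $W_1$ can be computed in time $s^{2-\widetilde\Omega(\varepsilon^{1/3})}$, apart from the dependence on $D$~\cite{bcjw}.
Additive estimates are also available in subquadratic time for general costs~\cite{br}.
In both cases the exponent tends to $2$ as the error tends to $0$.
The closest lower bound is due to Rohatgi~\cite{rohatgi}.
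He showed that, under the Hitting Set conjecture~\cite{avw}, a $(1+s^{-\delta})$-approximate Euclidean matching cannot be found in truly subquadratic time.
That result does not exclude recovering almost all of a constant saving.

\section{Proposed Method}
We describe the tree and its plan, compare them with Flowtree, and then analyze a single tree and a forest.

\subsection{kd-Tree Construction}
A \emph{cut} is a pair $\omega=(k,t)$ drawn uniformly from $\mathcal C=\{1,\dots,D\}\times[0,1]$.
For a point $x$, define
\[
\Phi_x(k,t)=\mathbf 1[x_k>t]-\tfrac12 .
\]
We draw independent cuts $\omega_1,\dots,\omega_h$ and split every node of depth $j-1$ by $\omega_j$.
The cell of $x$ at depth $j$ is thus identified by $L_j(x)=(\Phi_x(\omega_1),\dots,\Phi_x(\omega_j))$.
The axis is random as in~\cite{kd}, but the threshold is uniform rather than a shifted median.

We regard $\Phi_x$ as an element of $H=L^2(\mathcal C)$.
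Then $\|\Phi_x\|=1/2$ and
\[
d(x,y)=\|\Phi_x-\Phi_y\|^2=\tfrac12-2\ip{\Phi_x}{\Phi_y}.
\]
With $a_0=\E_\mu\Phi_X$ and $b_0=\E_\nu\Phi_Y$, every plan satisfies
\begin{equation}\label{eq:cov}
\tfrac12\sav(P)=\E_P\ip{\Phi_X}{\Phi_Y}-\ip{a_0}{b_0}=\E_P\ip{\Phi_X-a_0}{\Phi_Y-b_0}.
\end{equation}
In particular, $\rho\le1/2$.

\begin{dfn}[Leaf plan]
A leaf plan has the form
\[
P=\sum_{A,B}\pi(A,B)\,\mu(\cdot\mid A)\otimes\nu(\cdot\mid B),
\]
where $A,B$ range over the leaves and $\pi$ couples the leaf masses of $\mu$ and $\nu$.
Equivalently, it is a plan whose density with respect to $\mu\otimes\nu$ depends only on $(L_h(x),L_h(y))$.
\end{dfn}

The algorithm returns the cheapest leaf plan.
Suppose first that all coordinates are multiples of $1/q$.
The mean of $\Phi$ on a leaf is then a vector of $Dq$ numbers obtained from cumulative histograms.
The average cost between two leaves is given by one inner product of such vectors.
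Solving the transportation problem between the leaves by Orlin's algorithm~\cite{orlin} brings the total time to
\[
O\bigl(s(D+h)+4^hDq+8^hh\bigr).
\]
For $h\le\frac13\log_2s$ and $q\le s^{1/3}$, this is $O(s(D+\log s))$.
For general coordinates we round to the grid when computing the leaf costs, which loses at most $2/q$ in the saving.

\subsection{Advantages of Leaf Plans}
On $\{0,1\}^D$, the first split of a quadtree separates all distinct points.
If the supports are disjoint, every plan is optimal for this tree, so the tree gives no guidance.

A deep binary tree does not by itself solve the problem.
Let $\mu$ and $\nu$ be uniform on $\{0\}^{D/2}\times\{0,1\}^{D/2}$ and $\{1\}^{D/2}\times\{0,1\}^{D/2}$, so that $\rho=1/4$.
The first cut in the first half of the coordinates separates $\mu$ from $\nu$, and on average only one cut precedes it.
If the Flowtree rule matches mass proportionally within each node of our tree, it saves at most $1/(2D)$ in expectation, at any depth.
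A leaf plan can use the lower levels even when the two distributions occupy different cells.

\subsection{Accuracy of a Single kd-Tree}
\begin{thm}[Saving of one tree]\label{thm:tree}
There is an absolute constant $c>0$ with the following property.
Let $\mu,\nu$ be finitely supported on $[0,1]^D$ with $\rho>0$, let $1\le h\le D$, and put $\beta=\rho^5h/D$.
Then the expected saving $\gamma$ of the cheapest leaf plan of the random tree of depth $h$ satisfies
\[
\gamma\ \ge\ \frac{c\,\beta}{\log^2(1/\beta)} .
\]
\end{thm}

The dimension enters through one observation.
For an integer $q\ge1$, let $\Pi_q$ be the orthogonal projection of $H$ onto the functions that are constant on each set $\{k\}\times[(i-1)/q,i/q)$.
It has rank $Dq$.
For each $k$, the function $\Phi_x$ is nonconstant on at most one of these sets, and its variance there is at most $1/4$.
Hence
\begin{equation}\label{eq:tail}
\|(I-\Pi_q)\Phi_x\|^2\le\frac1{4q}\qquad\text{for every }x.
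\end{equation}

\begin{lem}\label{lem:trace}
Let $\xi,\zeta$ be $H$-valued random vectors on a finite probability space.
Suppose that $\E\|(I-\Pi_q)\xi\|^2$ and $\E\|(I-\Pi_q)\zeta\|^2$ are at most $1/(4q)$ for all $q$, and that $r=\E\ip\xi\zeta\in(0,1]$.
Then
\[
\tr\bigl(\E[\xi\otimes\xi]\;\E[\zeta\otimes\zeta]\bigr)\ge\frac{r^3}{8D}.
\]
\end{lem}

\begin{proof}
Define operators from the $L^2$ space of the probability space to $H$ by $Uf=\E[f\xi]$ and $Vf=\E[f\zeta]$, and let $M=U^*V$.
Then $\tr M=r$, and the trace in the statement equals $\|M\|_{\mathrm{HS}}^2$.
Write $M=M_1+M_2$, where $M_1=U^*\Pi_qV$ has rank at most $Dq$.
The nuclear norm of $M_2$ is at most
\[
\|(I-\Pi_q)U\|_{\mathrm{HS}}\,\|(I-\Pi_q)V\|_{\mathrm{HS}}\le\frac1{4q}.
\]
If $Q$ is the orthogonal projection onto the range of $M_1$, then
\[
r=\tr(QM)+\tr((I-Q)M_2)\le\sqrt{Dq}\,\|M\|_{\mathrm{HS}}+\frac1{4q}.
\]
Taking $q=\lceil1/(2r)\rceil\le2/r$ gives the claim.
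\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We have $\beta\le1/32$ and $\beta\le\rho/4$, so we may assume that $\gamma\le\rho/4$.
Put $m=\lfloor\rho^2h/128\rfloor$.
Then $m+1\le h$ and $h-m\ge h/2$.
We proceed in three steps.
\begin{enumerate}
\item Because $\gamma$ is small, much of the correlation of an optimal plan survives conditioning on the cells at depth $m$.
\item This residual correlation gives a family of leaf plans $P_\tau$ whose expected saving has derivative $\Omega(\beta)$ at $\tau=0$.
\item A polynomial inequality turns the derivative into a lower bound on $\gamma$.
\end{enumerate}
Step~1 uses the conditioning argument of Montanari~\cite{montanari} and Raghavendra and Tan~\cite{rt}.
Step~2 uses a discrete form of Eldan's stochastic localization~\cite{eldan,ce}; coupling such processes through their noise appears in~\cite{emz}.
Step~3 uses Markov's inequality in the manner of Nisan and Szegedy~\cite{ns}.

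\medskip\noindent\textbf{(1) Residual correlation.}
Draw $(X,Y)$ from an optimal plan, independently of the cuts.
Fix the first $m$ cuts and let $W=(L_m(X),L_m(Y))$, which takes at most $4^m$ values.
Define
\[
\bar a=\E[\Phi_X\mid W],\quad \bar b=\E[\Phi_Y\mid W],\quad
\xi=\Phi_X-\bar a,\quad\zeta=\Phi_Y-\bar b,\quad r=\E\ip\xi\zeta .
\]
By~\eqref{eq:cov},
\begin{equation}\label{eq:split}
\rho/2=\E\ip{\bar a}{\bar b}-\ip{a_0}{b_0}+r .
\end{equation}
We show that a leaf plan nearly achieves the first two terms on the right.

Let $A_t$ be the cell of $X$ determined by the cuts $\omega_{m+1},\dots,\omega_{m+t}$ alone, and write $T$ for the list of all cuts after the $m$th.
The chain rule for mutual information gives
\[
\sum_{t=0}^{h-m-1}I\bigl(W;\Phi_X(\omega_{m+t+1})\mid A_t,T\bigr)\le m\log4 .
\]
Let $\alpha_t=\E[\Phi_X\mid A_t,T]$ and $\alpha'_t=\E[\Phi_X\mid A_t,W,T]$.
By Pinsker's inequality, the $t$th term is at least $2\E\bigl[(\alpha'_t-\alpha_t)(\omega_{m+t+1})^2\bigr]$.
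The cut $\omega_{m+t+1}$ is uniform and independent of the function $\alpha'_t-\alpha_t$, so this equals $2\E\|\alpha'_t-\alpha_t\|^2$.
Thus some $t$ satisfies
\[
\E\|\alpha'_t-\alpha_t\|^2\le 2m/h\le\rho^2/64 .
\]
Put $\tilde a=\E[\alpha_t\mid W,T]$.
Since $\E[\alpha'_t\mid W,T]=\bar a$, Jensen's inequality gives $\E\|\tilde a-\bar a\|\le\rho/8$.

On the event $W=w$, the vector $\tilde a$ is the mean of $\Phi$ under
\[
\tilde\mu_w=\sum_A\Pr[A_t=A\mid W=w,T]\;\mu(\cdot\mid A).
\]
Construct $\tilde b$ and $\tilde\nu_w$ from $Y$ in the same way, possibly with a different $t$.
Then $\sum_w\Pr[W=w]\,\tilde\mu_w\otimes\tilde\nu_w$ is a leaf plan.
All means of $\Phi$ have norm at most $1/2$, so half of the expected saving of this plan is
\[
\E\ip{\tilde a}{\tilde b}-\ip{a_0}{b_0}\ \ge\ \E\ip{\bar a}{\bar b}-\ip{a_0}{b_0}-\rho/8 .
\]
Average over the first $m$ cuts and use~\eqref{eq:split}.
We obtain $\E r\ge\rho/2-\gamma/2-\rho/8\ge\rho/4$.

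Let $R=\E[\xi\otimes\xi]$ and $R'=\E[\zeta\otimes\zeta]$, which are functions of the first $m$ cuts.
Subtracting a conditional mean does not increase a second moment, so~\eqref{eq:tail} supplies the tail assumptions of Lemma~\ref{lem:trace}.
The lemma and Jensen's inequality give
\begin{equation}\label{eq:RR}
\E\tr(RR')\ge\frac{\E\max(r,0)^3}{8D}\ge\frac{\rho^3}{512D}.
\end{equation}

\medskip\noindent\textbf{(2) A family of leaf plans.}
Fix the cuts.
We define distributions $\mu_\sigma$ indexed by sign strings $\sigma$ of length at most $m+1$, starting from $\mu_\emptyset=\mu$.
Let $a_\sigma$ and $\Sigma_\sigma$ be the mean and the covariance kernel of $\Phi$ under $\mu_\sigma$.
For $\sigma$ of length $j\le m$ and $e=\pm1$, set
\[
\mu_{\sigma e}(x)=\mu_\sigma(x)\Bigl(1+e\bigl(\Phi_x(\omega_{j+1})-a_\sigma(\omega_{j+1})\bigr)\Bigr).
\]
These are probability distributions, and their average over $e$ is $\mu_\sigma$.
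The density of $\mu_\sigma$ with respect to $\mu$ depends only on $L_j(x)$.
Furthermore,
\begin{equation}\label{eq:inc}
a_{\sigma e}-a_\sigma=e\,\Sigma_\sigma(\cdot,\omega_{j+1}).
\end{equation}
Define $\nu_\sigma$, $b_\sigma$, and $\Sigma'_\sigma$ from $\nu$ with the same cuts.

For $\tau\in[0,1]$, draw $m+1$ independent pairs $(\sigma_j,\sigma'_j)$ of uniform signs with $\E\sigma_j\sigma'_j=\tau$.
Then $P_\tau=\E_{\sigma,\sigma'}[\mu_\sigma\otimes\nu_{\sigma'}]$ is a leaf plan.
Let $F(\tau)$ be half of its saving, averaged over the cuts.

The increments~\eqref{eq:inc} have mean zero given the earlier pairs of signs, so increments from different steps are uncorrelated.
Also, $\omega_{j+1}$ is independent of the kernels at step $j$, and averaging $\ip{\Sigma(\cdot,\omega)}{\Sigma'(\cdot,\omega)}$ over $\omega$ gives $\tr(\Sigma\Sigma')$.
Therefore
\begin{equation}\label{eq:F}
F(\tau)=\E\ip{a_\sigma}{b_{\sigma'}}-\ip{a_0}{b_0}
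=\tau\sum_{j=0}^m\E\tr\bigl(\Sigma_{\sigma_{\le j}}\Sigma'_{\sigma'_{\le j}}\bigr).
\end{equation}
The trace of a product of two positive semidefinite operators is nonnegative.
Hence
\begin{equation}\label{eq:range}
0\le F(\tau)\le\gamma/2\qquad(0\le\tau\le1).
\end{equation}

Expanding $\sigma\mapsto a_\sigma$ and $\sigma\mapsto b_\sigma$ in the Walsh basis of $\{\pm1\}^{m+1}$ gives
\[
F(\tau)=\sum_{i\ge1}f_i\tau^i,\qquad f_i=\E\sum_{|J|=i}\ip{\hat a(J)}{\hat b(J)}.
\]
By Cauchy--Schwarz and Parseval, $\sum_i|f_i|\le1/4$.
At $\tau=0$ the two strings are independent, so~\eqref{eq:F} yields
\[
f_1=\sum_{j=0}^m\E\tr(\bar\Sigma_j\bar\Sigma'_j),
\]
where $\bar\Sigma_j$ and $\bar\Sigma'_j$ are the averages of $\Sigma_\sigma$ and $\Sigma'_\sigma$ over strings of length $j$.

For such a string, $\mu_\sigma$ and $\mu$ have the same conditional law in each depth-$j$ cell $A$ with $\mu_\sigma(A)>0$.
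The law of total covariance gives $\Sigma_\sigma\succeq\sum_A\mu_\sigma(A)\Cov_\mu(\Phi\mid A)$.
Average over $\sigma$, and recall that $W$ determines $L_j(X)$ for $j\le m$.
With the cuts fixed, we get
\[
\bar\Sigma_j\succeq\E\Cov(\Phi_X\mid L_j(X))\succeq\E\Cov(\Phi_X\mid W)=R .
\]
Likewise $\bar\Sigma'_j\succeq R'$.
By~\eqref{eq:RR},
\begin{equation}\label{eq:f1}
f_1\ge\frac{(m+1)\rho^3}{512D}\ge2^{-16}\beta .
\end{equation}

\medskip\noindent\textbf{(3) From the derivative to the saving.}
Let $p(\tau)=\sum_{i\le\ell}f_i\tau^i$.
By~\eqref{eq:range} and $\sum_i|f_i|\le1/4$, we have $|p|\le\gamma/2+2^{-\ell}$ on $[0,1/2]$.
Markov's inequality states that a polynomial of degree at most $\ell$ on an interval of length $b$ satisfies $\max|p'|\le(2\ell^2/b)\max|p|$.
Thus
\[
2^{-16}\beta\le p'(0)\le2\ell^2\gamma+4\ell^22^{-\ell}.
\]
Take $\ell=\lceil C\log(1/\beta)\rceil$, with an absolute constant $C$ for which the last term is at most $2^{-17}\beta$.
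Then $\gamma\ge2^{-18}\beta/\ell^2$.
\end{proof}

\subsection{Accuracy of a kd-Forest}
A forest removes the logarithmic loss.
The reason is a bound for entropic OT.
Define
\[
V_\lambda(\mu,\nu)=\max_P\Bigl\{\sav(P)-\frac1\lambda\KL(P\,\|\,\mu\otimes\nu)\Bigr\}.
\]
The maximizer is the Sinkhorn plan, and its saving is at least $V_\lambda$.
We use the standard fact that, for any finite cost $d$, a plan is the maximizer exactly when its density with respect to $\mu\otimes\nu$ has the form $u(x)v(y)e^{-\lambda d(x,y)}$~\cite[Chapter~4]{pc}.

\begin{thm}[Saving of the Sinkhorn plan]\label{thm:ent}
For all finitely supported $\mu,\nu$ on $[0,1]^D$ and all $0<\lambda\le D$,
\[
V_\lambda(\mu,\nu)\ge\frac{\rho^4}{512\pi^2}\cdot\frac\lambda D .
\]
\end{thm}

\begin{proof}
Assume $\rho>0$ and write $V=V_\lambda$.
We add up the feature vectors of $k$ independent points and observe the sum in Gaussian noise.
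If $V$ were too small, this observation would reveal more about the partners of the points than the channel can carry.
Encoding many points by their sum is also the idea behind the dimension lower bound of Larsen and Nelson~\cite{ln}.

\medskip\noindent\textbf{(1) Potentials.}
Write the density of the Sinkhorn plan as $e^{\lambda S}$, where
\[
S(x,y)=2\ip{\Phi_x}{\Phi_y}+f(x)+g(y).
\]
The marginal constraints say that $\E_\mu e^{\lambda S(X,y)}=1$ and $\E_\nu e^{\lambda S(x,Y)}=1$ for all atoms $x,y$.
The second identity and $|2\ip{\Phi_x}{\Phi_y}|\le1/2$ show that $f$ has oscillation at most $1$.
After moving a constant into $g$, we have $|f|\le1/2$.

By~\eqref{eq:cov}, every plan satisfies $\E_PS=\sav(P)+\E_{\mu\otimes\nu}S$.
For the Sinkhorn plan the left side equals $\lambda^{-1}\KL(P\,\|\,\mu\otimes\nu)$.
Hence, if $P^*$ is an optimal plan,
\[
\E_{\mu\otimes\nu}S=-V,\qquad\E_{P^*}S=\rho-V .
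\]

Put $U(x)=(2\Phi_x,f(x))$ and $U'(y)=(\Phi_y,1)$ in $H\oplus\mathbb R$.
Their squared norms are at most $2$.
Let $(X_i,Y_i)$, $1\le i\le k$, be independent samples from $P^*$, and set
\[
Z=\sum_{i=1}^kU(X_i)+N .
\]
Here $N$ is an independent centered Gaussian with covariance $vI$, where $v=\rho/(4\lambda)$, on the finite-dimensional space spanned by the vectors $U(x),U'(y)$ of the atoms.

\medskip\noindent\textbf{(2) Information lower bound.}
Consider the test function
\[
t(Z,y)=\lambda\ip Z{U'(y)}+\lambda k\,g(y)=\lambda\sum_{i=1}^kS(X_i,y)+\lambda\ip N{U'(y)} .
\]
For every fixed atom $y$, independence and the marginal constraint give $\E e^{t(Z,y)}\le e^{\lambda^2v}$.
On the other hand, $\E\,t(Z,Y_i)=\lambda(\rho-kV)$.
The Donsker--Varadhan inequality therefore gives $I(Y_i;Z)\ge\lambda(3\rho/4-kV)$.
Since the $Y_i$ are independent,
\begin{equation}\label{eq:low}
I(Y_1,\dots,Y_k;Z)\ge\sum_{i=1}^kI(Y_i;Z)\ge k\lambda\,(3\rho/4-kV).
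\end{equation}

\medskip\noindent\textbf{(3) Capacity upper bound.}
Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\Cov U(X)$, extended by zeros.
Data processing and the Gaussian maximum entropy bound give
\[
I(Y_1,\dots,Y_k;Z)\le\frac12\sum_i\log(1+k\kappa_i/v).
\]
We have $\sum_i\kappa_i\le2$, and~\eqref{eq:tail} gives $\sum_{i>Dq+1}\kappa_i\le1/q$.
Let group $0$ consist of the indices $i\le2D$.
For $l\ge1$, let group $l$ consist of the indices $2^lD<i\le2^{l+1}D$.
Group $l$ has at most $2^{l+1}D$ eigenvalues, and their sum is at most $2^{1-l}$.
With $z=k/(vD)$, concavity of the logarithm yields
\[
I(Y_1,\dots,Y_k;Z)\le D\sum_{l\ge0}2^l\log(1+z4^{-l})
\le2D\int_0^\infty\log\Bigl(1+\frac z{u^2}\Bigr)du=2\pi D\sqrt z .
\]
The right side equals $4\pi\sqrt{k\lambda D/\rho}$.
Comparing with~\eqref{eq:low}, we find
\[
kV\ge\frac{3\rho}4-4\pi\sqrt{\frac D{k\lambda\rho}} .
\]
Choose $k=\lceil64\pi^2D/(\lambda\rho^3)\rceil\le128\pi^2D/(\lambda\rho^3)$.
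Then $kV\ge\rho/4$, which proves the theorem.
\end{proof}

With $\Phi_x=x$, the same proof applies to the squared Euclidean cost on the ball of radius $1/2$ about the origin of $\mathbb R^D$.

To turn the theorem into an algorithm, give each tree a Poisson depth of mean $\lambda$.
A cut separates $x$ from $y$ with probability $d(x,y)$, so the two points share a leaf with probability $e^{-\lambda d(x,y)}$.
This is the identity behind the Mondrian kernel~\cite{balog}.
Running Sinkhorn's algorithm on nonnegative random features is due to Scetbon and Cuturi~\cite{sc}.

\begin{cor}[Saving of a forest]\label{cor:forest}
Let $1\le\lambda\le D$ and $0<\eta<1/2$.
In time $s\,e^\lambda\,\mathrm{poly}(\lambda,\log s,1/\eta)$ one can construct a plan and draw $s$ independent samples from it, so that with probability at least $0.9$ its saving is at least
\[
\frac{\rho^4\lambda}{512\pi^2D}-O(\eta).
\]
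In particular, fix $\delta\in(0,1)$ and $\rho_0>0$.
If $\rho\ge\rho_0$ and $D\ge\log s$, a saving of $\Omega((\log s)/D)$ is achieved in time $s^{1+\delta}D^{O(1)}$.
\end{cor}

\begin{proof}
Build $n=\lceil Ce^\lambda\eta^{-2}\log(2s)\rceil$ independent trees.
Let $K(x,y)$ be the fraction of trees in which $x$ and $y$ share a leaf.
By the Chernoff and Markov bounds, with probability at least $0.9$ the total depth is $O(n\lambda)$ and, on all pairs of atoms, $K=e^{-\lambda\tilde d}$ with $|\tilde d-d|\le\eta$.
After grouping the atoms by leaves, multiplication by $K$ or its transpose takes $O(sn)$ time.

We use two results of Altschuler, Weed, and Rigollet~\cite{awr}.
First, Sinkhorn scaling of a positive matrix $K$ reaches total $\ell_1$ marginal error $\eta$ within $O(\eta^{-2}\log(\sum K/\min K))$ iterations.
Here that number is $O(\eta^{-2}(\lambda+\log s))$.
Call the resulting probability matrix $\tilde P$ and its marginals $\tilde\mu,\tilde\nu$.
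Second, rescaling rows and columns and adding a nonnegative matrix of rank one turns $\tilde P$ into a plan $P$ for $(\mu,\nu)$ with $\|P-\tilde P\|_1\le2\eta$.

The matrix $\tilde P$ is the exact Sinkhorn plan of $(\tilde\mu,\tilde\nu)$ for the cost $\tilde d$.
Hence
\[
d(\tilde P)\le d(\tilde\mu\otimes\tilde\nu)-V_\lambda(\tilde\mu,\tilde\nu)+2\eta .
\]
Changing the marginals from $(\mu,\nu)$ to $(\tilde\mu,\tilde\nu)$ changes the independent cost and $W_1$ by at most $\eta$ each.
Theorem~\ref{thm:ent} now gives the stated saving.
Finally, $P$ is an explicit mixture of product measures, one for each leaf and one more, so it can be sampled within the time bound.
For the last claim, take $\lambda=\max(1,\delta\log s)$ and let $\eta$ be a small multiple of $\rho_0^4\lambda/D$.
\end{proof}

\section{Limits of Fast Transport Plans}
We show that the rates above are unconditionally the best for methods of their kind, and conditionally the best for all subquadratic algorithms.

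\subsection{Effect of the Depth Limit}
The following consequence of standard entropy inequalities applies to cells of any shape.

\begin{prop}\label{prop:cube}
Let $\mu=\nu$ be uniform on $\{0,1\}^D$, so that $\rho=1/2$.
A plan that is a mixture of $K$ product measures saves at most $(\log K)/D$.
In particular, a leaf plan on any $2^h$ cells saves at most $(\log4)h/D$.
The Sinkhorn plan saves at most $\lambda/(4D)$.
\end{prop}

\begin{proof}
Let $W$ be the index of the mixture.
Here $a_0=b_0=0$.
By Pinsker's inequality and the independence of the coordinates,
\[
\E\bigl\|\E[\Phi_X\mid W]\bigr\|^2\le\frac1{2D}\sum_{k=1}^DI(X_k;W)\le\frac{\log K}{2D}.
\]
The same holds for $Y$.
Since $X$ and $Y$ are independent given $W$, the first claim follows from~\eqref{eq:cov} and Cauchy--Schwarz.
The Sinkhorn plan flips each coordinate independently with probability $1/(1+e^{\lambda/D})$, so it saves $\frac12\tanh(\lambda/(2D))$.
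\end{proof}

\subsection{Arbitrary Subquadratic Algorithms}
We say that an algorithm \emph{produces} a plan if it outputs $s$ independent samples from that plan.
The plan may depend on the algorithm's own randomness.
This covers explicit matchings, Flowtree plans, leaf plans, and the plans of Corollary~\ref{cor:forest}.

\begin{hyp}[Lopsided Hitting Set in logarithmic dimension]\label{hyp}
For every $\varepsilon>0$ there is a constant $\kappa$ such that no bounded-error randomized algorithm solves the following problem in time $O(n^{3-\varepsilon})$.
Given a list $\mathcal A$ of $n^2$ subsets and a list $\mathcal B$ of $n$ subsets of a universe of size $\lceil\kappa\log n\rceil$, decide whether every $a\in\mathcal A$ is disjoint from some $b\in\mathcal B$.
\end{hyp}

This is the Hitting Set conjecture~\cite{avw} with lists of unequal sizes.
It follows from the version of the $\forall\forall\exists$-OV hypothesis of Bringmann and Chaudhury~\cite{bc} in dimension $\kappa\log n$.
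Their hypothesis allows a larger dimension, so that version is a stronger assumption than the one they state.
We do not derive Hypothesis~\ref{hyp} from the balanced conjecture or from any assumption on satisfiability.

We need the following protocol of Rubinstein~\cite[Theorem~3.1]{rubinstein}.
Alice and Bob hold subsets of a universe of size $u$, and $2\le T\le u$.
Merlin sends Alice $O(u\log T/T)$ bits.
The players then toss $O(\log u)$ shared coins, Bob sends Alice $O(T\log T)$ bits, and Alice decides.
The players run in polynomial time.
If the sets are disjoint, some message of Merlin makes Alice accept with probability $1$.
Otherwise every message makes her accept with probability at most $1/2$.

\begin{thm}[Conditional optimality]\label{thm:hard}
Assume Hypothesis~\ref{hyp}.
For every $\delta\in(0,1)$ there are constants $\rho_0>0$ and $C\ge1$ such that the following holds.
Let $D=D(s)$ be computable in time $O(s)$, with $C\log s\le D\le s^{o(1)}$.
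Then no algorithm with running time $s^{2-\delta}D^{O(1)}$ produces, with probability at least $1/2$, a plan of saving at least $C(\log s)/D$ for every pair of distributions on $\{0,1\}^D$ with at most $s$ atoms each and $\rho\ge\rho_0$.
\end{thm}

\begin{proof}
Take $\kappa$ from the hypothesis for $\varepsilon=\delta/2$, and put $\eta=\delta/10$.
We encode disjointness by the sign of an inner product.
We then place copies of the instance in orthogonal blocks, so that a good plan must contain disjoint pairs.
Finally, as in~\cite{rohatgi}, we call the algorithm repeatedly until every set has a partner.
To make $\rho$ constant, we first learn how often each partner is needed; this is where the unequal list sizes are used.

\medskip\noindent\textbf{(1) Encoding.}
Let Bob hold $a$ and Alice hold $b$.
Choose a constant $T$ so large that Merlin has at most $n^\eta$ messages.
Let $\mathcal B'$ consist of all pairs of a set in $\mathcal B$ and a message of Merlin, so that $|\mathcal B'|\le n^{1+\eta}$.
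Let $M=O(1)$ be the number of possible messages of Bob.

Sample $L=O(\log n)$ outcomes of the coins.
By Hoeffding's inequality and a union bound, with probability $1-o(1)$ Alice accepts on at most $3L/4$ of them for every $(a,b')\in\mathcal A\times\mathcal B'$ whose sets intersect.
Assume that this holds.

For each sampled outcome and each message of Bob, let $\alpha=1$ if Bob sends that message on input $a$.
Let $\alpha'=1$ if Alice accepts it on input $b'$.
Otherwise set these signs to $-1$.
Give $a$ the four coordinates $(1,\alpha,1,\alpha)$ and give $b'$ the coordinates $(1,1,\alpha',\alpha')$.
Their inner product is $4$ if $\alpha=\alpha'=1$ and is $0$ otherwise.
Append $3L$ coordinates equal to $1$ for $a$ and to $-1$ for $b'$.

We obtain vectors $u(a),v(b')\in\{\pm1\}^{D_0}$, where $D_0=(4M+3)L$.
Put $z(a,b')=u(a)\cdot v(b')/D_0\in[-1,1]$ and $\theta=1/(4M+3)$.
Then:
\begin{itemize}
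\item if $z(a,b')>0$, the underlying sets are disjoint;
\item if $a$ is disjoint from some set in $\mathcal B$, then $z(a,b')=\theta$ for some $b'$.
\end{itemize}
In the second case, let $\varphi(a)$ be the first such $b'$.

\medskip\noindent\textbf{(2) Orthogonal blocks.}
Set $s=\lceil n^{1+2\eta}\rceil$, and choose a constant $C_1\ge1$ with $D_0\le C_1\log s$.
Define $C=8C_1/\theta$ and $\rho_0=\theta/16$, and suppose that an algorithm as in the statement exists.
Let $k$ be the largest power of two with $kD_0\le D$.
Then $4/\theta\le k\le n^{o(1)}$, and $w=kD_0/D$ lies in $(1/2,1]$.

Let $H_1,\dots,H_k$ be the rows of a Hadamard matrix.
Represent $(i,a)$ by $H_i\otimes u(a)$ and $(j,b')$ by $H_j\otimes v(b')$.
Pad both with ones to length $D$ and convert signs to bits.
The distance between these two points is
\[
\frac w2\bigl(1-\mathbf 1[i=j]\,z(a,b')\bigr).
\]
In our distributions the block indices will be uniform.
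Under the independent coupling, $i=j$ then has probability $1/k$, so every plan satisfies
\begin{equation}\label{eq:block}
\Bigl|\frac2w\sav(P)-\E_P\bigl[\mathbf 1[i=j]\,z(a,b')\bigr]\Bigr|\le\frac1k .
\end{equation}
If several labels give the same point, we recover a label at random in proportion to its mass.

A plan with saving at least $C(\log s)/D\ge w/k$ makes the expectation in~\eqref{eq:block} at least $1/k$.
It therefore puts mass at least $1/k$ on pairs with $z>0$.

\medskip\noindent\textbf{(3) Finding all partners.}
Let $m=\lfloor s/k\rfloor=n^{1+2\eta-o(1)}$.
Let $\mathcal R\subseteq\mathcal A$ be the list of sets for which no disjoint partner has yet been found.
While $|\mathcal R|\ge m$, perform the following round.

Choose $\lfloor|\mathcal R|/m\rfloor$ disjoint random batches $\mathcal R_1,\mathcal R_2,\dots$ of size $m$.
Compute $\varphi$ on $\mathcal R_1$ by exhaustive search, and answer ``no'' if it is undefined somewhere.
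Let $\nu$ be the law of $(j,\varphi(a))$ for independent uniform $j$ and $a\in\mathcal R_1$.
For each batch, let $\mu_l$ be uniform on $\{1,\dots,k\}\times\mathcal R_l$.
Run the algorithm on $(\mu_l,\nu)$ within its time bound, test the sampled pairs for disjointness, and update $\mathcal R$.

Suppose that the correct answer is ``yes''.
Bounding the variance of each frequency and applying Cauchy--Schwarz shows that the expected total variation distance between the laws of $\varphi$ on a random batch and on $\mathcal R$ is at most
\[
\tfrac12\sqrt{|\mathcal B'|/m}=o(1).
\]
So for large $n$, with probability at least $1/2$, the laws of $\varphi$ on $\mathcal R_l$ and $\mathcal R_1$ are within distance $1/2$.
In that case at least half of the mass can be sent from $(i,a)$ to $(i,\varphi(a))$.
Send the remaining mass from block $i$ to block $i+1$ modulo $k$.
By~\eqref{eq:block},
\[
\rho(\mu_l,\nu)\ge\tfrac14(\theta/2-1/k)\ge\rho_0 .
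\]

Hence, with probability at least $1/4$, the call on $\mathcal R_l$ produces a plan with mass at least $1/k$ on disjoint pairs.
Let $q_a\le1/m$ be the part of this mass that belongs to $a$.
The first $m$ samples reveal a partner of $a$ with probability at least $1-e^{-mq_a}\ge mq_a/2$.
Each batch therefore loses at least $m/(8k)$ sets in expectation.
The batches cover at least half of $\mathcal R$, so a round removes at least a $1/(16k)$ fraction of $\mathcal R$ in expectation.

After $O(k\log n)$ rounds, $|\mathcal R|<m$ with probability $1-o(1)$.
We then finish by exhaustive search.
If the rounds run out first, we answer ``no''.
We answer ``yes'' only when every set has a verified partner, so no error is possible on a ``no'' instance.
The total time is
\[
n^{o(1)}\Bigl(m|\mathcal B'|+\frac{n^2}m\,s^{2-\delta}\Bigr)
\le n^{2+3\eta+o(1)}+n^{2+(1+2\eta)(1-\delta)+o(1)}=O(n^{3-\delta/2}).
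\]
This contradicts Hypothesis~\ref{hyp}.
\end{proof}

Fix $\delta\in(0,1/2)$, and take $\rho_0$ and $D$ as in the theorem.
Under the hypothesis, Corollary~\ref{cor:forest} and Theorem~\ref{thm:hard} show that the best saving that can be guaranteed on inputs with $\rho\ge\rho_0$ is $\Theta((\log s)/D)$ for every time exponent between $1+\delta$ and $2-\delta$.

\subsection{Estimation without a Plan}
Retrieval needs only a number for each candidate.
Dropping the plan removes the factor $(\log s)/D$ altogether.

We use the following result of Behnezhad~\cite{behnezhad}.
Given adjacency-matrix access to an $n$-vertex graph whose maximum matching has size $M$, one can compute a number in $[M/2-\varepsilon n,\,M]$ with high probability in time $\widetilde O(n/\varepsilon^3)$.

\begin{thm}[Estimating the saving]\label{thm:est}
Let $\mu$ and $\nu$ each be uniform on $s$ points of $[0,1]^D$, and let $0<\varepsilon<1$.
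In time $\widetilde O(sD/\varepsilon^3)$ one can compute $\hat\rho$ such that, with probability at least $0.99$,
\[
\rho/24-\varepsilon\le\hat\rho\le\rho .
\]
\end{thm}

\begin{proof}
Let
\[
\Gamma(x,y)=-d(x,y)+\E_\nu d(x,Y)+\E_\mu d(X,y)-d(\mu\otimes\nu).
\]
This matrix has zero row and column means, its entries are at most $2$, and $\sav(P)=\E_P\Gamma$.
After sorting each coordinate and computing the averages, an entry can be evaluated in time $O(D)$.
Let $w^*$ be the maximum $\Gamma$-weight of a partial matching, divided by $s$.

\medskip\noindent\textbf{(1) Comparison with a partial matching.}
We claim that $\rho\le w^*\le3\rho$.
The first inequality holds because some optimal plan is a permutation.
For the second, view a maximizing matching as a measure $Q$ of mass $p\le1$, with marginals $\mu'\le\mu$ and $\nu'\le\nu$.
Put $g=\sum_{x,y}\Gamma(x,y)\mu'(x)\nu'(y)$.
The measure
\[
\mu\otimes\nu-(\mu'-p\mu)\otimes(\nu'-p\nu)
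\]
is a plan with saving $-g$, so $g\ge-\rho$.
The measure
\[
\frac Q2+\frac{(\mu-\mu'/2)\otimes(\nu-\nu'/2)}{1-p/2}
\]
is a plan with saving $w^*/2+g/(4-2p)\ge(w^*-\rho)/2$.
This saving is at most $\rho$, which proves the claim.

\medskip\noindent\textbf{(2) Removing the weights.}
We use the threshold decomposition of Crouch and Stubbs~\cite{cs}.
For $0\le i\le\lceil\log_2(1/\varepsilon)\rceil$, let $sp_i$ be the maximum matching size in the graph $\{\Gamma\ge2^{-i}\}$.
Put $\Lambda=\sum_i2^{-i}p_i$.
For $0\le t\le2$,
\[
t-\varepsilon\le\sum_i2^{-i}\,\mathbf 1[t\ge2^{-i}]\le2t .
\]
The left inequality gives $w^*\le\Lambda+\varepsilon$.
The greedy matching that scans positive entries in decreasing order is maximal in every threshold graph, so it has at least $sp_i/2$ edges in the $i$th graph.
The right inequality then gives $w^*\ge\Lambda/4$.
Thus $\rho-\varepsilon\le\Lambda\le12\rho$.

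Behnezhad's algorithm, repeated to reduce its failure probability, gives $\hat p_i\in[p_i/2-\varepsilon,\,p_i]$ for all $i$.
Return $\hat\rho=\frac1{12}\sum_i2^{-i}\hat p_i$.
\end{proof}

For a query $\nu$ and $n$ such candidates $\mu_i$, take the median of $O(\log n)$ runs for each candidate and rank by $d(\mu_i\otimes\nu)-\hat\rho_i$.
With probability at least $0.99$, no score is below the true distance, and the returned candidate $\mu'$ and the true nearest neighbor $\mu^*$ satisfy
\[
W_1(\mu',\nu)\le d(\mu^*\otimes\nu)-\rho(\mu^*,\nu)/24+\varepsilon .
\]
This guarantee depends on neither the dimension nor the dataset size.

\section{Conclusion}
Measuring a plan against the independent coupling makes the role of depth visible.
For the $\ell_1$ cost on the unit cube and a fixed optimal saving, the leaf plan of a random kd-tree of depth $h\le D$ saves order $h/D$ in expectation, up to a squared logarithm.
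A forest attains order $(\log s)/D$ when $D\ge\log s$.
Under Hypothesis~\ref{hyp}, and in the parameter range of Theorem~\ref{thm:hard}, no plan computed in time $s^{2-\delta}D^{O(1)}$ has a better worst-case rate, although the optimal saving itself can be estimated much more accurately.

Several questions remain.
We have not removed the factor $\log^2(1/\beta)$ for a single tree, and we have not optimized the constants or the powers of $\rho$.
Theorem~\ref{thm:tree} concerns the cost of leaf plans on uniform cuts.
It does not analyze the median splits or the retrieval recall of kd-Flowtree itself.

\end{document}
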